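# QUANTILE CURVES WITHOUT CROSSING: A SHORT PROOF OF THE LIMIT THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernozhukov, Fernández-Val and Galichon gave a functional limit theorem for rearranged quantile curves and their distribution functions. This paper gives a short proof. The population curve is assumed continuously differentiable in the probability index, and the original estimator is assumed to have a limit process with continuous paths. Convergence is uniform over compact sets of regular values that stay away from the end values of the curve. The proof rests on one substitution, $u\mapsto u+tv(u,x)$, which treats all roots, levels and regressor values at once. The result for quantiles then follows by subtracting constants from the perturbation. The original statement has no restriction on end values, and it is false without one. Under the original assumptions, we characterize the compact sets on which it is true and prove it on all of them.

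## 1. Introduction

Linear quantile regression gives the simplest instance of the problem. A fitted curve $\widehat Q(u,x)=x'\hat\beta(u)$ need not increase in the probability index $u$. Chernozhukov, Fernández-Val and Galichon (2006, 2010), henceforth CFG, repair it by forming

$$\widehat F(y|x)=\int_0^1 1\{\widehat Q(u,x)\le y\}\,du,\qquad \widehat F^{-1}(u|x)=\inf\{y:\widehat F(y|x)\ge u\}.$$

Let $F$ and $F^{-1}$ be built in the same way from the population curve $Q$, which may or may not be monotone. Suppose that $\sqrt n(\widehat Q-Q)\Rightarrow G$, where $G$ has continuous paths. The main theorem of CFG, their Proposition 5, asserts that

$$\sqrt n(\widehat F-F)(y|x)\Rightarrow-\sum_k\frac{G(u_k,x)}{|Q'(u_k,x)|},\qquad \sqrt n(\widehat F^{-1}-F^{-1})(u|x)\Rightarrow\frac{\sum_k G(u_k,x)/|Q'(u_k,x)|}{\sum_k 1/|Q'(u_k,x)|},$$

uniformly over compact sets of regular values. Here $Q'=\partial Q/\partial u$, the $u_k$ are the roots of $Q(\cdot,x)=y$, and $y=F^{-1}(u|x)$ in the second formula. The work lies in showing that $F$ and $F^{-1}$ are Hadamard differentiable in $Q$.

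The purpose of this paper is to obtain both derivatives from two observations.

(1) A small vertical perturbation $th$ of the curve is cancelled, to first order, by a horizontal displacement $u\mapsto u+tv$ with $Q'v\approx-h$. The displacement changes the length of the set $\{Q\le y\}$ by exactly $t\int_{\{Q\le y\}}v'\,du$, for every $y$ and $x$. Slightly undercorrecting and overcorrecting gives upper and lower bounds that are uniform from the start.

(2) The perturbation $th$ raises a quantile by at most $tc$ exactly when the perturbation $t(h-c)$ does not lower $F$ at that quantile. The derivative of $F^{-1}$ can therefore be read from the sign of the derivative of $F$.

The proof of CFG isolates each root and inverts $Q$ near it. For uniformity, it splits the index set according to the number of roots. To pass to quantiles, it uses the continuity of the density and of the first Hadamard derivative, uniform consistency of the perturbed quantiles, a Taylor expansion, and a bound on the jumps of the perturbed distribution function. None of these steps is needed here. Beyond calculus, we use only the Weierstrass approximation theorem and the extended continuous mapping theorem. The proof is in Sections A.1, A.2 and A.4.

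The statement needs one correction. A regular value can coincide with an end value $Q(0+,x)$ or $Q(1-,x)$, and both limits above can then fail (Section 4). The proof of CFG tacitly excludes this case when it takes the indicators to be unchanged away from the roots. We make the exclusion explicit as condition (E), which is necessary whenever $Q'$ is bounded. Section 3 gives the exact condition in general, so every compact set on which the original statement is true is covered.

The ingredients have a history. Displacing a domain by $u\mapsto u+tv$ is a basic device of shape calculus (Sokolowski and Zolésio, 1992). The closest probabilistic precedent we know is Uryasev (1994), who writes derivatives of probability functions in terms of volume integrals; see also the push-out method in Ren and Fu (2025). One-sided comparison of indicators is used by CFG themselves. The inversion rule behind (2) is standard (van der Vaart, 1998, Lemma 21.1). So are the order properties of rearrangement used for Corollary 1 (see Anevski and Fougères, 2019). What we have not found in earlier work is the use of an approximate displacement whose error has a fixed sign. This is what accommodates discontinuous perturbations and gives uniformity in $(y,x)$.

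Later proofs of differentiability treat functions of several variables. Chernozhukov, Fernández-Val and Luo (2018) use integration on manifolds, and Feng, Hong and Nekipelov (2024) use the area and coarea formulas. Flat population curves lead to a different theory (Dette, Kroll and Volgushev, 2026). We do not treat these extensions, or the further results of CFG on integrated curves.

## 2. Rearranged Curves: Analytical and Empirical Properties

Let $\mathcal U=(0,1)$ and let $\mathcal X\subset\mathbb R^d$ be compact. A prime denotes $\partial/\partial u$, and $\|\cdot\|$ is the supremum norm. We write $\ell^\infty(T)$ for the bounded functions on $T$, required to be Borel measurable when $T=\mathcal U\times\mathcal X$. Put

$$F(y|x)=\int_0^1 1\{Q(u,x)\le y\}\,du,\qquad F^{-1}(u|x)=\inf\{y:F(y|x)\ge u\}.$$

### 2.1. Basic Definitions and an Identity

The assumptions of CFG imply the following.

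(a) $Q$ is bounded, and $Q$ and $Q'$ are continuous on $\mathcal U\times\mathcal X$.

(b) For each $x$, $Q'(u,x)\neq0$ for almost every $u$.

(c) The number of sign changes of $Q'(\cdot,x)$ is bounded in $x$.

Only (a) is used in this section.

Let $\mathcal{YX}^*$ be the set of regular pairs $(y,x)$: those for which $Q(\cdot,x)=y$ has a root in $\mathcal U$, and $Q'\ne0$ at every root $u_k=u_k(y,x)$. Fix a compact set $K\subset\mathcal{YX}^*$, and let

$$\mathcal{UX}_K=\{(u,x)\in\mathcal U\times\mathcal X:(F^{-1}(u|x),x)\in K\}.$$

The condition on end values is:

(E) There is $\eta\in(0,1/2)$ such that $|Q(u,x)-y|>\eta$ whenever $(y,x)\in K$ and $u\in\mathcal U\setminus[\eta,1-\eta]$.

If $Q$ extends continuously to $[0,1]\times\mathcal X$, then (E) says only that $y\ne Q(0,x)$ and $y\neq Q(1,x)$ on $K$.

Under (a) and (E), the roots belonging to a pair $(y,x)\in K$ are isolated and form a compact set, so there are finitely many. Define

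$$f(y|x)=\sum_k\frac1{|Q'(u_k,x)|},\qquad D_h(y,x)=-\sum_k\frac{h(u_k,x)}{|Q'(u_k,x)|},\qquad \tilde D_h(u,x)=-\frac{D_h(y,x)}{f(y|x)}\bigg|_{y=F^{-1}(u|x)}.$$

Both $D_h$ and $\tilde D_h$ are linear in $h$, with $|D_h|\le\|h\|f$ and $|\tilde D_h|\le\|h\|$.

Call $v:\mathcal U\times\mathcal X\to\mathbb R$ a *displacement* if $v$ and $v'$ are continuous and $v$ vanishes for $u$ outside a compact subinterval of $\mathcal U$. For $(y,x)\in K$, the set $\{u:Q(u,x)\le y\}$ is a finite union of intervals. A root is a right endpoint if $Q'>0$ there, and a left endpoint if $Q'<0$. Hence every displacement satisfies

$$\int_0^1 1\{Q(u,x)\le y\}\,v'(u,x)\,du=\sum_k \operatorname{sign}\{Q'(u_k,x)\}\,v(u_k,x)=-D_{Q'v}(y,x).\tag{2.1}$$

### 2.2. Functional Derivatives

Throughout, $h_t\in\ell^\infty(\mathcal U\times\mathcal X)$ and $\|h_t-h\|\to0$ as $t\to0$, where $h$ is bounded and continuous. The parameter $t$ may run through a sequence. Let $F(y|x,h_t)$ and $F^{-1}(u|x,h_t)$ be the curves built from $Q+th_t$, and write

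$$D_{h_t}(y,x,t)=\frac{F(y|x,h_t)-F(y|x)}t,\qquad \tilde D_{h_t}(u,x,t)=\frac{F^{-1}(u|x,h_t)-F^{-1}(u|x)}t .$$

**Proposition 1** (Derivative of the Distribution Curve)**.** *Under (a) and (E), $f$ is bounded on $K$, and $D_{h_t}(y,x,t)\to D_h(y,x)$ uniformly on $K$ as $t\to0$.*

The case $h_t\equiv-1$ identifies $f(y|x)$ as $\partial F(y|x)/\partial y$.

**Proposition 2** (Derivative of the Rearranged Curve)**.** *Under (a) and (E), $\tilde D_{h_t}(u,x,t)\to\tilde D_h(u,x)$ uniformly on $\mathcal{UX}_K$ as $t\to0$.*

For an increasing curve the derivatives simplify, and the second result extends to the whole domain.

**Corollary 1** (Increasing Population Curve)**.** *Assume (a) and $Q'>0$. Then every compact $K\subset\mathcal{YX}^*$ satisfies (E), and*

$$D_h(y,x)=-f(y|x)\,h(F(y|x),x),\qquad \tilde D_h=h.$$

*If $h$ is uniformly continuous, then $\tilde D_{h_t}(u,x,t)\to h(u,x)$ uniformly on all of $\mathcal U\times\mathcal X$.*

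### 2.3. Empirical Properties

We now state the main theorem.

**Proposition 3** (Limit Laws of $\widehat F$ and $\widehat F^{-1}$)**.** *Assume (a) and (E). Let $\widehat Q$ take values in $\ell^\infty(\mathcal U\times\mathcal X)$. Suppose that $a_n(\widehat Q-Q)\Rightarrow G$ in that space, where $a_n\to\infty$ and $G$ has continuous paths. Then*

$$a_n(\widehat F-F)\Rightarrow D_G\quad\text{in }\ell^\infty(K),\tag{2.2}$$

$$a_n(\widehat F^{-1}-F^{-1})\Rightarrow\tilde D_G\quad\text{in }\ell^\infty(\mathcal{UX}_K).\tag{2.3}$$

*If $Q'>0$ and the paths of $G$ are uniformly continuous, then $a_n(\widehat F^{-1}-F^{-1})\Rightarrow G$ in $\ell^\infty(\mathcal U\times\mathcal X)$.*

CFG (2006) take $a_n=\sqrt n$ and $G$ Gaussian. Their statement misprints the limit in (2.3) as $f\cdot D_G$. The form given here agrees with their Proposition 3 and with the published version.

## 3. Theory at the End Values

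This section is not needed for the results above. Its role is to settle the original statement on the compact sets that violate (E). For $\eta\in(0,1/2)$ and $s>0$, put

$$m_{\eta,s}(y,x)=\frac1s\int_{\mathcal U\setminus[\eta,1-\eta]}1\{|Q(u,x)-y|\le s\}\,du,\qquad \omega(\eta)=\limsup_{s\downarrow0}\ \sup_K\, m_{\eta,s}.$$

Thus $\omega(\eta)$ measures the density contributed by the two ends of $\mathcal U$. It is nondecreasing in $\eta$. Under (E) it vanishes for small $\eta$.

**Proposition 4** (Exact Range of Validity)**.** *Assume (a)–(c), and let $K\subset\mathcal{YX}^*$ be compact.*

1. *If $\omega(0+)=0$, then Propositions 1–3 hold without (E).*
2. *If $\omega(0+)>0$, then (2.2), with $a_n=\sqrt n$, fails for at least one of the estimators $\widehat Q=Q\pm n^{-1/2}$. Their limits $G=\pm1$ are degenerate Gaussian processes.*
3. *If $Q'$ is bounded, then $\omega(0+)=0$ is equivalent to (E).*

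## 4. Illustrative Examples

In these examples there is no regressor, $Z$ is standard normal, and $Z^+=\max(Z,0)$.

First take

$$Q(u)=u\,(u-\tfrac12),\qquad \widehat Q(u)=(u-Z/\sqrt n)(u-\tfrac12),\qquad G(u)=Z(\tfrac12-u).$$

Assumptions (a)–(c) hold. The end value $y=0$ is regular, with the single root $u=1/2$ in $\mathcal U$, and $F(0)=1/2$. Since $G(1/2)=0$, the limits predicted by (2.2) and (2.3) for $K=\{0\}$ are both zero.

Put $s=Z^+/\sqrt n$. For large $n$ we have $\widehat F(0)=1/2-s$. The sublevel set of $\widehat Q$ with length $1/2$ has endpoints $s/2$ and $(1+s)/2$, and $\widehat F^{-1}(1/2)=s(1-s)/4$. The true limits are therefore $-Z^+$ and $Z^+/4$. Neither is Gaussian, so counting $u=0$ as a further root would not repair the formulas.

Next take $Q(u)=u$ and $\widehat Q=Q+Z/\sqrt n$. Then $\sqrt n(\widehat F(0)-F(0))\to(-Z)^+$. So even for an increasing curve, (2.2) does not in general extend to the whole support, contrary to Corollary 1 of CFG.

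Finally take $Q(u)=u$ and $h_t(u)=h(u)=\sin(1/u)$. The quotient $\tilde D_{h_t}(u,t)$ is a difference of bounded monotone functions, so it has a limit as $u\downarrow0$. It cannot converge uniformly to $h$. Uniform continuity therefore cannot be dropped from our Corollary 1. It is automatic when $h$ is continuous on $[0,1]\times\mathcal X$, as in CFG (2010).

## Appendix A. Proofs

Replacing $(t,h_t)$ by $(-t,-h_t)$ changes the sign of each difference quotient and of its claimed limit. We may therefore take $t>0$.

### A.1. Proof of Proposition 1

We show that $f$ is bounded on $K$ and that, for each $\epsilon>0$ and all small $t$,

$$|D_{h_t}(y,x,t)-D_h(y,x)|\le\epsilon f(y|x)\quad\text{for all }(y,x)\in K.\tag{A.1}$$

*Step 1: choice of the displacement.* The function $|Q(u,x)-y|+|Q'(u,x)|$ is continuous and positive on the compact set $[\eta,1-\eta]\times K$. It thus exceeds some $\delta\in(0,\eta)$ there. Let

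$$S=\{(u,x):|Q(u,x)-y|\le\delta\text{ for some }y\text{ with }(y,x)\in K\}.$$

By (E), $S$ is the projection of a closed subset of $[\eta,1-\eta]\times K$. So $S$ is compact, it contains all the points $(u_k,x)$, and $Q'\neq0$ on $S$.

Every continuous $g$ on $S$ is therefore a uniform limit on $S$ of functions $Q'v$, with $v$ a displacement. To see this, approximate $g/Q'$ by polynomials in $(u,x)$, and multiply them by a smooth function of $u$ that equals one on $[\eta,1-\eta]$ and has compact support in $\mathcal U$.

Taking $g=2$ gives a displacement $w$ with $Q'w\ge1$ on $S$. By (2.1), $f\le-D_{Q'w}\le\|w'\|$ on $K$. Taking $g=\epsilon/2-h$ gives a displacement $v$ such that the bounded continuous function $r=h+Q'v$ satisfies

$$0<r<\epsilon\quad\text{on }S.$$

*Step 2: substitution.* When $t\|v'\|<1$, the map $u\mapsto u+tv(u,x)$ is a bijection of $\mathcal U$ with derivative $1+tv'>0$. Define $r_t$ by

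$$(Q+th_t)\big(u+tv(u,x),\,x\big)=Q(u,x)+t\,r_t(u,x).$$

The map moves points only within a fixed compact set, on which $Q'$ and $h$ are uniformly continuous. The mean value theorem therefore gives $\|r_t-r\|\to0$. So for small $t$ we have $r_t>0$ on $S$ and $t\|r_t\|\le\delta$.

For every $(y,x)\in K$ it follows that $1\{Q+tr_t\le y\}\le1\{Q\le y\}$. On $S$ this holds because $r_t>0$. Off $S$ the two indicators are equal, because $|Q-y|>\delta$. The substitution and (2.1) now give

$$F(y|x,h_t)=\int_0^1 1\{Q+tr_t\le y\}(1+tv')\,du\le\int_0^1 1\{Q\le y\}(1+tv')\,du=F(y|x)-tD_{Q'v}(y,x).$$

Since $-D_{Q'v}=D_h-D_r\le D_h+\epsilon f$, this is the upper bound in (A.1). Taking $g=-\epsilon/2-h$ instead makes $-\epsilon<r<0$ on $S$. The inequality between the indicators is then reversed, and $-D_{Q'v}\ge D_h-\epsilon f$ gives the lower bound. □

### A.2. Proof of Proposition 2

Let $(u,x)\in\mathcal{UX}_K$ and $y=F^{-1}(u|x)$. There are finitely many roots at level $y$, so $F(\cdot|x)$ has no jump there and $F(y|x)=u$. For any constant $c$,

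$$\tilde D_{h_t}(u,x,t)\le c\iff F(y+tc\,|x,h_t)\ge u\iff D_{h_t-c}(y,x,t)\ge0.\tag{A.2}$$

Since $D_{h-c}=D_h+cf$, the bound (A.1) applied to $h_t-c$ reads

$$\left|\frac{D_{h_t-c}(y,x,t)}{f(y|x)}-\big(c-\tilde D_h(u,x)\big)\right|\le\epsilon.\tag{A.3}$$

For small $t$, this holds on all of $\mathcal{UX}_K$ simultaneously for the finitely many $c\in\epsilon\mathbb Z$ with $|c|\le\|h\|+2\epsilon$. Given $(u,x)$, choose among them

$$c_-\in[\tilde D_h-2\epsilon,\ \tilde D_h-\epsilon),\qquad c_+\in(\tilde D_h+\epsilon,\ \tilde D_h+2\epsilon].$$

By (A.3), $D_{h_t-c}(y,x,t)$ is negative for $c=c_-$ and positive for $c=c_+$. By (A.2), $c_-<\tilde D_{h_t}(u,x,t)\le c_+$. Hence $|\tilde D_{h_t}(u,x,t)-\tilde D_h(u,x)|\le2\epsilon$ on $\mathcal{UX}_K$. □

### A.3. Proof of Corollary 1

The relatively open sets $\{(y,x):Q(\eta,x)+\eta<y<Q(1-\eta,x)-\eta\}$ increase as $\eta\downarrow0$ and cover $K$. One of them contains $K$, which gives (E). The only root is $F(y|x)$, which gives the two formulas.

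Let $h$ be uniformly continuous. Choose a polynomial $P$ and a small $\eta$ so that $\|p-h\|<\epsilon$, where

$$p(u,x)=P\big(\min\{\max\{u,\eta\},1-\eta\},\,x\big).$$

For small $t$,

$$Q+t(p-\epsilon)\le Q+th_t\le Q+t(p+\epsilon).$$

Also for small $t$, the two outer curves are continuous and strictly increasing in $u$, because $Q'$ has a positive minimum on $[\eta,1-\eta]\times\mathcal X$. Like $Q$, they are their own rearrangements. Rearrangement preserves order, directly from its definition. Thus $|\tilde D_{h_t}(u,x,t)-p(u,x)|\le\epsilon$ everywhere, and the quotient is within $2\epsilon$ of $h$. □

### A.4. Proof of Proposition 3

We use the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11) in the following form. Let $\mathbb D$ and $\mathbb E$ be metric spaces, let $g_n:\mathbb D\to\mathbb E$, and let $g:\mathbb D_0\to\mathbb E$ be continuous on $\mathbb D_0\subset\mathbb D$. Suppose that $g_{n'}(h_{n'})\to g(h)$ whenever $h_{n'}\to h\in\mathbb D_0$ along a subsequence. If $X_n\Rightarrow X$ and $X$ takes values in $\mathbb D_0$, then $g_n(X_n)\Rightarrow g(X)$.

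Take $\mathbb D=\ell^\infty(\mathcal U\times\mathcal X)$, let $\mathbb D_0$ consist of its continuous elements, and put $X_n=a_n(\widehat Q-Q)$. Let $g_n$ send a perturbation to one of its two difference quotients at $t=1/a_n$. Let $g$ be the corresponding bounded linear map, $h\mapsto D_h$ or $h\mapsto\tilde D_h$. Propositions 1 and 2 verify the hypothesis, and (2.2) and (2.3) follow. For the last assertion, use Corollary 1 and let $\mathbb D_0$ consist of the uniformly continuous functions. □

### A.5. Proof of Proposition 4

The signs of $Q'$ at consecutive roots alternate. By (c), each pair in $K$ thus has finitely many roots, and $f$, $D_h$ and $\tilde D_h$ are well defined.

Fix $z\in K$, and take any $\eta$ so small that $I=(\eta,1-\eta)$ contains all its roots. There is a compact neighborhood $N$ of $z$ in $K$ on which $y\ne Q(\eta,x)$ and $y\ne Q(1-\eta,x)$. By the intermediate value theorem, we may also arrange that every pair in $N$ has a root in $I$. Then $N$ satisfies (E) relative to $I$, and Section A.1 applies with $I$ in place of $\mathcal U$. Mark the resulting objects with a superscript $I$. On $N$, the function $f^I$ is bounded above, and it is at least $1/\max_{\bar I\times\mathcal X}|Q'|$.

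*Claim 1.* Choose $\eta$ above so that also $\omega(\eta)<\epsilon$, and put $M=\|h\|+1$. As $s\downarrow0$, each root outside $\bar I$ contributes $2/|Q'(u_k,x)|+o(1)$ to $m_{\eta,s}$. Hence $0\le f-f^I\le\epsilon$ and $|D_h-D_h^I|\le M\epsilon$ on $N$.

For small $t$, the perturbation changes $1\{Q\le y\}$ only where $|Q-y|\le Mt$, so

$$|D_{h_t}(y,x,t)-D^I_{h_t}(y,x,t)|\le M\,m_{\eta,Mt}(y,x)\le M\epsilon .$$

Thus $|D_{h_t}(y,x,t)-D_h(y,x)|\le(2M+1)\epsilon$ on $N$ for small $t$. Finitely many such neighborhoods cover $K$. This proves Proposition 1 and shows that $f$ is bounded away from zero, so (A.1) holds. Sections A.2 and A.4 then apply unchanged.

*Claim 2.* Suppose that (2.2) holds for both estimators. Then, along $s=n^{-1/2}$,

$$[F(y+s|x)-F(y-s|x)]/s\to2f(y|x)\quad\text{uniformly on }K.$$

By (b), every level set of $Q(\cdot,x)$ is null, since its noncritical points are isolated. Subtracting the corresponding limit for $I$ therefore gives $m_{\eta,s}\to2(f-f^I)$ uniformly on $N$. Because level sets are null, each $m_{\eta,s}$ is also continuous, by dominated convergence. So $f-f^I$ is continuous on $N$. It vanishes at $z$, and we may shrink $N$ until it is at most $\epsilon$.

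Cover $K$ by finitely many such neighborhoods, and let $\eta_0$ be the least of their values of $\eta$. Then $\limsup\sup_K m_{\eta_0,s}\le2\epsilon$ along $s=n^{-1/2}$. The product $s\,m_{\eta_0,s}$ is nondecreasing in $s$, and the ratio of successive values of $s$ tends to one. Hence $\omega(\eta_0)\le2\epsilon$. As $\epsilon$ is arbitrary, $\omega(0+)=0$.

*Claim 3.* We have already noted that (E) implies $\omega(0+)=0$. If $Q'$ is bounded, then $Q$ extends continuously to $[0,1]\times\mathcal X$. If (E) fails, compactness gives $(y,x)\in K$ with $y=Q(0,x)$ or $y=Q(1,x)$. At this pair, $m_{\eta,s}\ge1/\|Q'\|$ for every $\eta$ and all small $s$. So $\omega(0+)>0$. □
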